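# Globally Optimal Lane Changing for Ordered Strings of Connected Autonomous Vehicles: A Critical Barrier Time Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint choice of gaps and longitudinal trajectories for any number of Connected Autonomous Vehicles (CAVs) entering a lane occupied by Human Driven Vehicles (HDVs). The CAVs are double integrators with a prescribed order among themselves, a fixed horizon and a linear-quadratic effort cost. The HDVs are described by predictions or bounds that do not depend on the CAV controls. Speed and safety constraints are imposed in the Control Barrier Function (CBF) form $b+\tau\dot b\ge0$, and risk is measured at the look-ahead position $x+\tau v$.

We show that the complexity of this nonconvex problem changes at an explicit time constant $\tau^*$. For $\tau\ge\tau^*$, the optimal cost is a submodular function of the pass-or-yield decisions. With convex risk, a global optimum is then found by solving polynomially many convex optimal control problems. With arbitrary Lipschitz risk, one minimum cut gives a solution that is feasible and globally optimal up to $\epsilon$, in time polynomial in $1/\epsilon$ and in the size and magnitude of the data. For every rational $0<\tau<\tau^*$, the same approximation task is NP-hard. For $\tau\ge\tau^*$ we also prove that, along any increasing family of initial states, the optimal gaps can be selected with one threshold per decision.

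## 1. Introduction

A lane change by a Connected Autonomous Vehicle (CAV) involves two coupled decisions: which gap to take, and how to reach it. For a few cooperating vehicles, the second is well understood. Time and energy-optimal maneuvers are derived in Chen et al. (2019), and Chavez Armijos et al. (2022) also select the cooperating pair so as to limit traffic disruption.

For traffic that includes Human Driven Vehicles (HDVs), Li et al. (2023, 2024) consider a CAV that merges either ahead of an HDV or ahead of a second CAV. Li et al. (2024) propose making this choice by a threshold on the initial distance between the CAVs. They prove that one of the two costs is monotone in this distance when the terminal speed weight is zero, and observe numerically that the other is nearly constant. They use Control Barrier Functions (CBFs) afterwards to execute the plan safely, and leave multiple lane changes for future work.

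With $N$ ordered CAVs and $M$ HDVs there are up to $\binom{N+M}{N}$ gap assignments, each with its own coupled optimal control problem (OCP). Time-optimal speed planning among moving obstacles is polynomial for one vehicle (Johnson and Hauser, 2012), but dynamic programming on the joint state is exponential in $N$. Mixed-integer formulations based on graphs of convex sets are often effective, although their relaxations need not be tight (Marcucci et al., 2022). Their recent application to multi-vehicle driving targets approximate equilibria rather than a system optimum (Käfer et al., 2026).

In this paper we ask when the threshold structure extends to many vehicles, and when the system optimum can be computed. The answer depends on the CBF time constant $\tau$. Written in CBF form, the speed and distance constraints involve only the look-ahead positions $y_i=x_i+\tau v_i$. They are therefore preserved when two plans are replaced by their pointwise maximum and minimum in these coordinates. An exact identity shows that this exchange never increases the total effort, precisely when $\tau$ is at least the speed relaxation time of the cost.

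We restrict attention to longitudinal motion over a fixed horizon, with a prescribed order among the CAVs and non-reactive descriptions of the HDVs. Optimality always refers to the problem with CBF constraints. With $\tau^*$ defined in (10), the contributions are as follows.

1. For $\tau\ge\tau^*$, the optimal cost is submodular in the pass-or-yield decisions (Theorem 1). With convex risk, polynomially many convex OCPs give an exact global optimum (Theorem 2).
2. For $\tau\ge\tau^*$ and possibly nonconvex Lipschitz risk, one minimum cut of polynomial size gives a global optimum up to a prescribed tolerance in cost and constraints (Theorem 3).
3. For $\tau<\tau^*$, this task is NP-hard, even for identical vehicles with nearest-neighbor constraints (Theorem 4).
4. For $\tau\ge\tau^*$, optimal gaps obey threshold rules for any number of vehicles (Theorem 5). So does the choice of merging ahead of or behind a cooperating CAV, when that pair is the only coupling between two groups of CAVs (Theorem 6).

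The optimization tools are classical: lattice programming (Topkis, 1978), submodular minimization (Schrijver, 2000; Bach, 2019) and graph cuts (Picard and Ratliff, 1975; Ishikawa, 2003). Related structure is used for mixed-integer quadratic programs with M-matrices (Atamtürk and Gómez, 2018) and for minimum-time speed planning (Consolini et al., 2018). The sign condition we verify is the one that characterizes Dirichlet forms (Beurling and Deny, 1959). To our knowledge, the new elements are that an acceleration cost acquires this structure in CBF coordinates, and that the resulting complexity boundary is exact.

Section 2 formulates the problem. Sections 3 and 4 treat $\tau\ge\tau^*$ and $\tau<\tau^*$, respectively. Section 5 derives the threshold policies, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Vehicle Dynamics

For $i=1,\dots,N$ and $t\in[0,T]$, CAV $i$ obeys

$$\dot x_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$

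$$u_{i,\min}\le u_i\le u_{i,\max}, \tag{2}$$

where $u_{i,\min}<0<u_{i,\max}$. Its speed limits satisfy $v_{i,\min}<v_{i,\max}$, and every initial speed considered lies in $[v_{i,\min},v_{i,\max}]$.

Fix $\tau>0$ and let $y_i=x_i+\tau v_i$. Then

$$\tau\dot x_i=y_i-x_i,\qquad \dot y_i=v_i+\tau u_i. \tag{3}$$

Given the initial state, bounded controls correspond one-to-one to Lipschitz functions $y_i$ with the prescribed value $y_i(0)$. We therefore take $y=(y_1,\dots,y_N)$ as the decision variable.

We write the initial state as $s=(x_i(0),y_i(0))_{i\le N}$ and order such states componentwise. Increasing an initial position or speed increases $s$.

### 2.2. Safety Constraints

The CBF form of a constraint $b\ge0$ is $b+\tau\dot b\ge0$. It implies $b(t)\ge b(t_0)e^{-(t-t_0)/\tau}$ for $t\ge t_0$, and hence preserves safety (Ames et al., 2017; Xiao et al., 2023). For the speed limits it reads

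$$v_{i,\min}\le \dot y_i\le v_{i,\max}. \tag{4}$$

If CAV $i$ follows CAV $j$ with time headway $\Delta\ge0$ and margin $\delta$, then $b=x_j(t-\Delta)-x_i(t)-\delta$. This gives

$$y_j(t-\Delta)-y_i(t)\ge\delta,\qquad t\in I, \tag{5}$$

on a closed interval $I\subseteq[\Delta,T]$. We allow any finite list of such constraints, each with its own $i,j,I,\Delta,\delta$. Traffic whose order relative to CAV $i$ is already fixed gives continuous bounds

$$\underline y_i(t)\le y_i(t)\le\overline y_i(t). \tag{6}$$

The remaining traffic is described by a set $\mathcal C$ of $n$ *conflicts*. Conflict $c$ consists of a CAV $i(c)$, a closed interval $I_c$, and continuous functions $L_c\le U_c$ on $I_c$ with $L_c\not\equiv U_c$. It requires one of two mutually exclusive alternatives:

$$\text{pass: } y_{i(c)}\ge U_c\ \text{ on } I_c,\qquad \text{yield: } y_{i(c)}\le L_c\ \text{ on } I_c. \tag{7}$$

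For example, suppose the CAVs change lanes at time $t_m$. Each pair of a CAV and a fast-lane HDV $H$ is then a conflict, with $I_c=[t_m,T]$, $L_c=y_H-\delta$ and $U_c=y_H+\delta$. Here $\delta$ should include an allowance for $\tau|v_i-v_H|$ at entry. Lower and upper bounds on $y_H$ may replace a prediction.

The CAVs may also change lanes at different times, each when $y_i$ exceeds a curve $X(t)$ marking a lane end or a slow vehicle. In that case we take $L_c=\max\{X,y_H-\delta\}$ on the intervals where this is below $U_c$.

### 2.3. Optimal Control Problem

Given a desired speed $v_{d,i}$ and a weight $\omega_i\ge0$, the effort of CAV $i$ is

$$E_i(y_i)=\frac12\int_0^T\big[u_i+\omega_i(v_i-v_{d,i})\big]^2dt. \tag{8}$$

Up to a constant fixed by $v_i(0)$, this equals

$$\frac12\int_0^T\big[u_i^2+\omega_i^2(v_i-v_{d,i})^2\big]dt+\frac{\omega_i}{2}\big(v_i(T)-v_{d,i}\big)^2.$$

Thus (8) is the usual acceleration and speed-deviation cost, with its optimal continuation after $T$ as the terminal cost. An unconstrained vehicle approaches $v_{d,i}$ with time constant $1/\omega_i$.

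The lane-changing problem is

$$\min_y\ J(y)=\sum_{i=1}^N\Big[\alpha_iE_i(y_i)+\int_0^TV_i(t,y_i(t))\,dt+W_i(y_i(T))\Big]\quad\text{s.t. (1)–(7)}, \tag{9}$$

where $\alpha_i>0$ and the risk functions $V_i,W_i$ are continuous. They may include sigmoid penalties near HDVs, or a smoothed travel time to a target point.

For $A\subseteq\mathcal C$, let $\Phi_s(A)$ be the optimal cost from $s$ when exactly the conflicts in $A$ are passed. Set $\Phi_s(A)=\infty$ if this is infeasible. A finite value is attained: a minimizing sequence has a subsequence along which $y$ converges uniformly and $\dot y$ converges weakly in $L^2$. The constraints pass to the limit, and $J$ is lower semicontinuous.

Finally, with $1/0=\infty$, define the *critical time constant*

$$\tau^*=\max_i\ \max\left\{\frac1{\omega_i},\ \frac{v_{i,\max}-v_{i,\min}}{u_{i,\max}},\ \frac{v_{i,\max}-v_{i,\min}}{|u_{i,\min}|}\right\}. \tag{10}$$

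It does not grow with the number of vehicles or with the horizon. For the limits $v\in[15,35]$ m/s and $u\in[-7,3.3]$ m/s² used by Li et al. (2024), $\tau^*\approx6.06$ s whenever $\omega_i\ge0.165\ \mathrm{s}^{-1}$. A speed range of 10 m/s gives $\tau^*\approx3.03$ s whenever $\omega_i\ge0.33\ \mathrm{s}^{-1}$.

### 2.4. Approximate Solutions

An *$\epsilon$-solution* of a feasible instance of (9) is a set $A$ of passed conflicts together with a trajectory from the given initial state. The trajectory must satisfy (1) exactly, violate each inequality by at most $\epsilon$, and cost at most the optimum plus $\epsilon$.

Running-time statements use the following input model.

**Assumption 1.** All constants are rational. The data functions are Lipschitz on the region reachable with $\dot y_i\in[v_{i,\min}-1,v_{i,\max}+1]$, and can be evaluated to any given accuracy in polynomial time. A number $\Lambda\ge2$ bounds the input length, $N$, the number of constraints, $1/T$ and $1/\tau$. It also bounds the magnitudes of all constants, and of all data functions and their Lipschitz constants on that region.

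## 3. Lane Changes at or Above the Critical Time Constant

### 3.1. Submodularity Analysis of the Cost

Consider one vehicle, drop its index, and set $\beta=\omega-1/\tau$. By (3), the residual $w=u+\omega(v-v_d)$ in (8) satisfies

$$\tau w=\dot y+\beta(y-x)-\omega\tau v_d. \tag{11}$$

A Lipschitz perturbation $f$ of $y$ changes $x$ by a function $F$ with $\tau\dot F=f-F$. Here $F(0)$ is the change in initial position, taken to be zero unless stated otherwise. For perturbations $(f,F)$ and $(g,G)$, define

$$w_f=\frac{\dot f+\beta(f-F)}{\tau},\qquad Q(f,g)=\int_0^Tw_fw_g\,dt.$$

Since $E$ is quadratic,

$$E(y+f+g)+E(y)-E(y+f)-E(y+g)=Q(f,g). \tag{12}$$

**Lemma 1.** *Let $f,g\ge0$, $fg\equiv0$, $F(0)\ge0$ and $g(0)=G(0)=0$. Then $F,G\ge0$ and, for every $\tau>0$,*

$$Q(f,g)=-\frac{\beta}{\tau^2}\left[\Big(\omega+\frac1\tau\Big)\int_0^TFG\,dt+\big(\omega\tau FG+fG+gF\big)(T)\right]. \tag{13}$$

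***Proof:*** See Appendix.

The bracket is nonnegative. Advancing the look-ahead position during one time interval therefore makes it cheaper to advance during another if $\omega\tau>1$, and more expensive if $\omega\tau<1$.

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Theorem 1.** *Let $\tau\ge\tau^*$ and $s\le s'$. For all $A,A'\subseteq\mathcal C$,*

$$\Phi_s(A\cap A')+\Phi_{s'}(A\cup A')\le\Phi_s(A)+\Phi_{s'}(A'). \tag{14}$$

*In particular, $\Phi_s$ is submodular, and the feasible sets $A$ are closed under union and intersection.*

***Proof:*** Assume the right side is finite, and let $y,y'$ attain its two terms. Run $y\wedge y'$ from $s$ and $y\vee y'$ from $s'$. Both have the correct initial values.

*Feasibility.* Almost everywhere, the derivative of $y_i\vee y_i'$ or $y_i\wedge y_i'$ equals $\dot y_i$ or $\dot y_i'$, so (4) holds. The equation $\tau\dot v_i=\dot y_i-v_i$ then keeps $v_i$ within its limits. Hence $|u_i|\le(v_{i,\max}-v_{i,\min})/\tau$, which gives (2) because $\tau\ge\tau^*$.

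Taking maxima or minima of both sides of $y_i(t)+\delta\le y_j(t-\Delta)$ and its primed version gives (5). The bounds (6) are preserved in the same way.

If either plan passes a conflict, the maximum passes it. If both yield, the maximum yields. Thus $y\vee y'$ passes exactly $A\cup A'$, and similarly $y\wedge y'$ passes exactly $A\cap A'$.

*Cost.* At each time, the two new values of $y_i$ are a permutation of the two old ones. The total contribution of $V_i$ and $W_i$ is therefore unchanged. Put

$$f_i=(y_i'-y_i)_+,\qquad g_i=(y_i-y_i')_+,\qquad F_i(0)=x_i'(0)-x_i(0),\qquad G_i(0)=0.$$

Adding $g_i$, $f_i$ or $f_i+g_i$ to $y_i\wedge y_i'$ gives $y_i$, $y_i'$ or $y_i\vee y_i'$, respectively, each with its correct initial position. By (12) and Lemma 1,

$$J(y\wedge y')+J(y\vee y')-J(y)-J(y')=\sum_i\alpha_iQ_i(f_i,g_i)\le0. \tag{15}$$

This proves (14). ∎

### 3.2. Exact Gap Selection

For disjoint $A,B\subseteq\mathcal C$, let **OCP**$(A,B)$ be problem (9) with the conflicts in $A$ passed, those in $B$ yielded to, and the others omitted. It is convex if all $V_i(t,\cdot)$ and $W_i$ are convex.

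We use the following result of Schrijver (2000). Let $\mathcal D$ be a nonempty family of subsets of an $n$-element set, closed under union and intersection. Suppose we know its smallest member and, for each element, the smallest member containing that element, if there is one. Then a submodular function on $\mathcal D$ can be minimized with a number of function evaluations and arithmetic operations polynomial in $n$.

**Theorem 2.** *Let $\tau\ge\tau^*$, and let all $V_i(t,\cdot)$ and $W_i$ be convex. One can find a global optimum of (9), or establish infeasibility, from the exact solutions of a number of convex problems **OCP**$(A,B)$ that is polynomial in $n$.*

***Proof:*** Let $\mathcal D=\{A:\Phi_s(A)<\infty\}$. Evaluating $\Phi_s(A)$ means solving **OCP**$(A,\mathcal C\setminus A)$. By Theorem 1 and Schrijver's result, it suffices to find the smallest member of $\mathcal D$ containing a given set $A_0$.

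Start from $A=A_0$ and repeat the following steps.

1. If **OCP**$(A,\emptyset)$ is infeasible, report that no such member exists.
2. If **OCP**$(A,\{c\})$ is infeasible for some $c\notin A$, add $c$ to $A$. Otherwise return $A$.

By induction, every member of $\mathcal D$ containing $A_0$ contains the current $A$. A report in step 1 is therefore correct.

Suppose $A$ is returned. If $A=\mathcal C$, it is feasible by step 1. Otherwise choose a feasible plan for **OCP**$(A,\{c\})$ for each $c\notin A$. By the feasibility argument in Theorem 1, their pointwise minimum satisfies (1)–(6), passes $A$, and yields to every other conflict. Hence $A\in\mathcal D$.

Running the procedure for the empty set and all singletons requires $O(n^3)$ convex feasibility problems. ∎

### 3.3. Nonconvex Risk and Minimum Cuts

The next result needs neither convexity nor an oracle for convex OCPs.

**Theorem 3.** *Let $\tau\ge\tau^*$. Under Assumption 1, an $\epsilon$-solution of any feasible instance of (9) can be computed by one minimum cut, in time polynomial in $\Lambda$ and $1/\epsilon$.*

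***Proof:*** Let $h=T/K\le1$ and $t_k=kh$. All implicit constants below are polynomial in $\Lambda$.

*Step 1) A finite problem.* Use variables $z_{ik}\in y_i(0)+h^2\mathbb Z$, with $z_{i0}=y_i(0)$ and

$$v_{i,\min}-h\le\frac{z_{i,k+1}-z_{ik}}{h}\le v_{i,\max}+h. \tag{16}$$

Each variable has $O(h^{-2})$ possible values. Let $\hat y_i$ be the piecewise linear interpolant, and introduce a binary pass variable $p_c$ for each conflict.

Impose (5), (6) and the selected alternative in (7) on an $h$-net of the relevant time interval. In doing so, replace each $y_i(t)$ by $z_{i,\lfloor t/h\rfloor}$ and allow a slack $Ch$, where $C$ is a sufficiently large polynomial in $\Lambda$. Minimize

$$\hat J(z)=\sum_i\Big[\alpha_iE_i(\hat y_i)+h\sum_{k<K}V_i(t_k,z_{ik})+W_i(z_{iK})\Big].$$

For any feasible $z$, Lipschitz continuity gives $J(\hat y)=\hat J(z)+O(h)$, and $\hat y$ violates (4)–(7) by $O(h)$. By (3) and (16), its accelerations satisfy $|u_i|\le(v_{i,\max}-v_{i,\min}+2h)/\tau$. So (2) is also violated by at most $O(h)$.

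*Step 2) Approximation of the optimum.* Round the nodal values of an optimal $y$ down to the grid, and keep its pass decisions. The result is feasible for the finite problem. It satisfies $\hat y-y=O(h)$ and, by (3), $\hat x-x=O(h)$.

Let $P$ be the orthogonal projection in $L^2$ that averages over each grid interval. Then $\dot{\hat y}_i=P\dot y_i+O(h)$ uniformly. Since $y_i-x_i=\tau v_i$ is Lipschitz, (11) gives $\hat w_i=Pw_i+O(h)$. Therefore $E_i(\hat y_i)\le E_i(y_i)+O(h)$, and $\min\hat J\le J(y)+O(h)$.

*Step 3) Signs of the cross terms.* The only terms of $\hat J$ involving two different variables are $\alpha_iQ_i(\psi_k,\psi_l)z_{ik}z_{il}$, where $1\le k<l\le K$ and the $\psi_k$ are the nodal hat functions.

If $l\ge k+2$, Lemma 1 gives $Q_i(\psi_k,\psi_l)\le0$. For adjacent hats, note that each hat differs from its position perturbation by at most 1, and that $\int|\dot\psi_k|\le2$. Hence

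$$\tau^2Q_i(\psi_k,\psi_{k+1})\le-\frac1h+4\beta_i+\beta_i^2T,$$

which is negative for sufficiently small inverse-polynomial $h$.

*Step 4) The cut.* Following Ishikawa (2003), encode $z_{ik}$ by binary variables indicating whether it is at least each of its possible values. A function of a single $z_{ik}$ is affine in these variables. By Step 3, the remaining terms of $\hat J$ are products of binary variables of the form

$$-q\,bb'=q\,b(1-b')-q\,b,\qquad q\ge0.$$

Every constraint either fixes binary variables or is a family of implications $b\le b'$. This includes consistency of the encoding, the difference constraints (5) and (16), and the conflicts. Indeed, $p_c=1$ implies lower bounds on $z$, while exceeding an upper bound for yielding implies $p_c=1$.

Place the variables equal to 1 on the source side of a cut. A term $q\,b(1-b')$ is an arc of capacity $q$, and an implication is an arc of infinite capacity. Affine terms and fixed values give arcs from the source or to the sink (Picard and Ratliff, 1975). A minimum cut thus solves the finite problem.

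The graph has size polynomial in $\Lambda$ and $1/h$. Its finite capacities can be rounded to nonnegative rationals with total error $O(h)$. Taking $1/h$ to be a sufficiently large polynomial in $\Lambda$ and $1/\epsilon$ completes the proof. ∎

Exact satisfaction of (5)–(7) is obtained by first tightening them by $\epsilon$, provided the tightened problem is feasible. The cost guarantee then refers to that problem.

### 3.4. Uncertain HDVs and Higher-Order Dynamics

Suppose the HDVs follow one of finitely many scenarios with given positive probabilities, and that each pair of scenarios is indistinguishable until a given time. Make one copy of every CAV for each scenario. Give it that scenario's constraints, and weight its cost by the probability.

Two copies must act identically while their scenarios are indistinguishable. This is a pair of constraints (5) with $\Delta=\delta=0$. The contingency planning problem is thus an instance of (9), and Theorems 2 and 3 apply with complexity polynomial in the number of scenarios.

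The structure also extends to models with jerk or higher derivatives. Let $D=d/dt$, let the control be $D^{p+1}x$, and take high-order CBF gains $0<\lambda_1<\dots<\lambda_p$. Define

$$y=\prod_{k=1}^p\Big(1+\frac D{\lambda_k}\Big)x,\qquad \xi_k=\prod_{l\ne k}\Big(1+\frac D{\lambda_l}\Big)x,$$

$$E=\frac12\int_0^T\Big[\prod_{k=1}^p(D+\omega^{(k)})(v-v_d)\Big]^2dt.$$

Order initial states componentwise in $(\xi_1(0),\dots,\xi_p(0),y(0))$.

**Lemma 2.** *Suppose the gains interlace the cost parameters:*

$$\lambda_1\le\omega^{(1)}\le\lambda_2\le\dots\le\lambda_p\le\omega^{(p)}.$$

*If $y,y'$ start from $s\le s'$, and $y\wedge y'$ and $y\vee y'$ are run from $s$ and $s'$, then*

$$E(y\wedge y')+E(y\vee y')\le E(y)+E(y').$$

***Proof:*** See Appendix.

Consequently, Theorems 1 and 2 hold for these dynamics under constraints (4)–(7), with (2) omitted and interlacing in place of $\tau\ge\tau^*$.

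## 4. Lane Changes Below the Critical Time Constant

We return to the double integrator and show that each term in (10) is necessary.

**Theorem 4.** *Fix rational values of $T>0$, $\delta>0$, $\omega\ge0$, the speed and acceleration limits, and $0<\tau<\tau^*$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\epsilon$-solution of every feasible instance with these parameters in time polynomial in $\Lambda$ and $1/\epsilon$.*

*This holds even if $\alpha_i=1$, $W_i=0$, every $V_i(t,\cdot)$ is affine, and the only constraints (5) are $y_i-y_{i+1}\ge\delta$ on $[0,T]$.*

### 4.1. Construction of the Instance

At least one of the following holds.

**Case 1:** $\omega\tau<1$. Set $\bar v=(v_{\min}+v_{\max})/2$.

**Case 2:** $R:=\tau u_{\max}<v_{\max}-v_{\min}$. Set $\bar v=v_{\max}-R$.

**Case 3:** $\tau|u_{\min}|<v_{\max}-v_{\min}$.

The reflection $x\mapsto-x$, with the vehicle order reversed and passing and yielding exchanged, turns Case 3 into Case 2. The construction never uses the sign of the speeds, so it suffices to treat Cases 1 and 2.

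We reduce from computing the independence number $\nu$ of a graph, which is NP-hard (Karp, 1972). Let the graph have vertices $1,\dots,m$ and $N\ge1$ edges. Each edge becomes a CAV, and each vertex becomes a time window. Set

$$\ell=\frac T{2m},\qquad t_j=(j-1)\ell,\qquad a=\frac{c_*}{Nm^3},\qquad \kappa=c_0a\ell,$$

$$\gamma=\tfrac12\min\{\bar v-v_{\min},\ v_{\max}-\bar v,\ \tau u_{\max},\ \tau|u_{\min}|\}.$$

Here $c_0$ is a rational constant in $(0,e^{-T/\tau}/(4\tau^2)]$. The rational constant $c_*>0$ will be chosen small, depending only on the fixed parameters.

Define three triangular pulses starting at $t_j$:

- $\sigma_j$ has height $2a$ and slopes $\pm\gamma$;
- $\pi_j$ is symmetric, with height $a$ and base $[t_j,t_j+\ell]$;
- in Case 2, $\rho_j$ has height $a$, rising slope $R-\kappa$ and falling slope $-\gamma$.

For small $c_*$, all three are supported in $[t_j,t_j+\ell]$.

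If CAV $i$ represents the edge $\{k,l\}$ with $k<l$, let $\phi_{ij}=\sigma_j$ for $j\notin\{k,l\}$, and let

$$\phi_{ik}=\sigma_k\vee\pi_k,\qquad \phi_{il}=\begin{cases}\sigma_l\vee\pi_l&\text{in Case 1,}\\ \sigma_l\vee\rho_l&\text{in Case 2.}\end{cases}$$

In all cases,

$$\sigma_j\le\phi_{ij}\le\sigma_j\vee a. \tag{17}$$

Let $\bar y_i(t)=\bar vt-i(\delta+a)$, and set $y_i(0)=\bar y_i(0)$ and $v_i(0)=v_{d,i}=\bar v$. In terms of $\eta_i=y_i-\bar y_i$, the effort is $\frac12Q(\eta_i,\eta_i)$, and (5) becomes

$$\eta_{i+1}\le\eta_i+a. \tag{18}$$

Choose (6) to be $0\le\eta_i\le\sum_j\phi_{ij}$. Introduce a conflict $(i,j)$ on the support of each $\phi_{ij}$, with lower curve $\bar y_i$ and upper curve $\bar y_i+\phi_{ij}$. Binary pass decisions $z_{ij}$ then force

$$\eta_i=\eta_i^z:=\sum_jz_{ij}\phi_{ij}.$$

Finally, let $V_i(t,y)=-\sum_jr_{ij}\phi_{ij}(t)\,(y-\bar y_i(t))$. Choose the rational numbers $r_{ij}$ so that

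$$\left|r_{ij}\int_0^T\phi_{ij}^2\,dt-\tfrac12Q(\phi_{ij},\phi_{ij})-\mu\mathbf 1_{\{i=N\}}\right|\le\frac{\mu}{10Nm},$$

where $\mu>0$ is specified in Lemma 3. These terms cancel the effort of each individual pulse and reward the last CAV for passing.

Let $S=\{j:z_{Nj}=1\}$, let $e(S)$ be the number of edges inside $S$, and put

$$\Gamma(z)=\sum_i\sum_{j<j'}z_{ij}z_{ij'}\,Q(\phi_{ij},\phi_{ij'}).$$

Expanding the cost gives

$$\big|J(\bar y+\eta^z)-\Gamma(z)+\mu|S|\big|\le\mu/10. \tag{19}$$

### 4.2. Hardness Analysis

**Lemma 3.** *One can choose $c_*$, $\mu$ and $0<\epsilon\le\mu/10$ so that the instance is computable in polynomial time, $\Lambda$ and $1/\epsilon$ are polynomial in $N+m$, and the following hold.*

*(a) If $S$ is independent and $z_{ij}=\mathbf 1_{\{j\in S\}}$ for all $i$, then $\bar y+\eta^z$ is feasible and $\Gamma(z)\le\mu/10$.*

*(b) Every $\epsilon$-solution $y$ with decisions $z$ satisfies*

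$$J(y)\ge J(\bar y+\eta^z)-\mu/10,\qquad \Gamma(z)\ge\mu\,e(S)-\mu/10.$$

***Proof:*** See Appendix.

***Proof of Theorem 4:*** By (19) and Lemma 3(a), the instance is feasible and its optimum is at most $-\mu\nu+2\mu/10$. By (19) and Lemma 3(b), any $\epsilon$-solution satisfies

$$\mu\big(e(S)-|S|\big)-\frac{3\mu}{10}\le J(y)\le-\mu\nu+\frac{3\mu}{10}.$$

Thus $|S|-e(S)\ge\nu-3/5$. Deleting one endpoint of each edge inside $S$ leaves an independent set, so $|S|-e(S)\le\nu$. Since both quantities are integers, $\nu=|S|-e(S)$. The pass decisions of any $\epsilon$-solution therefore determine $\nu$. ∎

In particular, a pure acceleration cost ($\omega=0$) makes (9) hard for every rational $\tau>0$. Theorem 4 concerns worst-case conflicts, and does not say that typical traffic instances are hard.

## 5. Optimal Threshold Policies

Let the initial state $s(d)$ be nondecreasing in a scalar parameter $d$, with all other data fixed. For example, $d$ may be the initial position or speed of one CAV, or a common offset of the whole string. Let $\mathcal F$ be the set of $d$ for which (9) is feasible.

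**Theorem 5.** *Let $\tau\ge\tau^*$.*

*(i) For each $d\in\mathcal F$ there is a largest optimal set of passed conflicts, $\bar A(d)$, and it is nondecreasing in $d$. Hence each conflict has a threshold $\theta_c\in[-\infty,\infty]$ such that $c\notin\bar A(d)$ for $d<\theta_c$ and $c\in\bar A(d)$ for $d>\theta_c$. The assignment $\bar A(d)$ changes at most $n$ times.*

*(ii) Suppose also that, for every $i$, $\omega_i\tau>1$ and $x_i(0)$ is strictly increasing in $d$. Then any optimal plans $y$ at $d$ and $y'$ at $d'>d$ satisfy $y\le y'$ throughout $[0,T]$. The optimal assignment is unique except possibly at the thresholds.*

***Proof:*** Let $A$ be optimal at $d$, and let $A'$ be optimal at $d'\ge d$. Each term on the left of (14) is at least the corresponding term on the right. Equality therefore holds, so $A\cap A'$ is optimal at $d$ and $A\cup A'$ is optimal at $d'$.

Taking $d=d'$ shows that the union of all optimal sets is optimal. Taking $d<d'$ shows that $\bar A(d)\subseteq\bar A(d')$. Part (i) follows with $\theta_c=\inf\{d\in\mathcal F:c\in\bar A(d)\}$.

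For (ii), optimality forces equality in (15), so every $Q_i(f_i,g_i)$ vanishes. Since $F_i(0)>0$, we have $F_i>0$ on $[0,T]$. As $\beta_i>0$, (13) gives $G_i\equiv0$, and hence $g_i=G_i+\tau\dot G_i\equiv0$. Thus $y\le y'$.

It follows that a conflict passed by some optimum at $d$ is passed by every optimum at any larger parameter in $\mathcal F$. So all optima pass $c$ above $\theta_c$, and by definition none does below it. ∎

Part (i) fails when $\omega\tau<1$. Take one CAV as in Section 4.1, with two disjoint pulses: a ramp $f$ descending from $f(0)=a$ with slope $-\gamma$, and a later triangle $g$ of the same shape as $\sigma_j$. From the nominal state, the CAV must yield at $f$. Starting a distance $a$ further ahead, it must pass $f$. By (12) and (13), this raises the incremental cost of passing $g$ by $Q(f,g)>0$. With a reward for $g$ between the two incremental costs, the CAV passes $g$ only when it starts further *behind*.

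We finally consider the decision studied by Li et al. (2024), within the present model. Split the CAVs into two groups, one containing CAV $C$ and the other containing CAV 1. Assume that no constraint (5) joins the groups. For a given closed interval $I$, let $J_{\rm ahead}(d)$ and $J_{\rm behind}(d)$ be the optimal costs after adding, respectively,

$$y_C-y_1\ge\delta\ \text{ on }I,\qquad\text{or}\qquad y_1-y_C\ge\delta\ \text{ on }I.$$

The initial state of $C$'s group is fixed, and that of the other group is nondecreasing in $d$. In particular, $d$ may be the distance $x_1(0)-x_C(0)$.

**Theorem 6.** *In this setting, if $\tau\ge\tau^*$ and $d<d'$, then*

$$J_{\rm ahead}(d)+J_{\rm behind}(d')\le J_{\rm ahead}(d')+J_{\rm behind}(d).$$

*Hence $J_{\rm ahead}-J_{\rm behind}$ is nondecreasing on the set where both policies are feasible. On that set, it is optimal to merge ahead of CAV 1 below a possibly infinite threshold, and behind CAV 1 above it.*

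***Proof:*** Assume the right side is finite. Let $y'$ attain $J_{\rm ahead}(d')$ and let $y$ attain $J_{\rm behind}(d)$. Form $\hat y$ by taking their maximum in $C$'s group and their minimum in the other group. Form $\check y$ by the opposite choices. These plans start from $s(d)$ and $s(d')$, respectively.

Within each group, feasibility follows as in Theorem 1. On $I$,

$$\hat y_C-\hat y_1\ge y_C'-y_1'\ge\delta,\qquad \check y_1-\check y_C\ge y_1-y_C\ge\delta.$$

Thus $\hat y$ is feasible for merging ahead at $d$, and $\check y$ is feasible for merging behind at $d'$. The cost inequality in (15) holds vehicle by vehicle, so $J(\hat y)+J(\check y)\le J(y)+J(y')$. ∎

Neither cost needs to be constant, or even monotone, in $d$.

## 6. Conclusions and Future Work

For ordered CAVs among non-reactive HDV predictions, we have located the CBF time constant at which the globally optimal lane-changing problem (9) becomes tractable. At or above $\tau^*$, the cost is submodular, $\epsilon$-solutions can be computed in polynomial time, and optimal gaps follow threshold rules. Below $\tau^*$, computing $\epsilon$-solutions is NP-hard.

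A larger time constant makes the constraints more conservative, and we have not bounded the resulting loss relative to plain position constraints. The graph in Theorem 3 is large, and neither algorithm has been tested numerically. Further open directions are HDVs that react to the CAV plan, unrestricted changes of order among the CAVs, and joint optimization of the lateral motion.

## Appendix A. Proofs of Lemmas 1–3

***Proof of Lemma 1:*** Nonnegativity of $F$ and $G$ follows from the variation of constants formula. A Lipschitz function has zero derivative almost everywhere on its zero set. Since $fg\equiv0$, it follows that $(\dot f+\beta f)(\dot g+\beta g)=0$ almost everywhere. With all integrals taken over $[0,T]$,

$$\tau^2Q(f,g)=-\beta\int(\dot fG+\dot gF)-\beta^2\int(fG+gF)+\beta^2\int FG.$$

Integration by parts, using $g(0)=G(0)=0$ and $fg\equiv0$, gives

$$\int(\dot fG+\dot gF)=(fG+gF)(T)+\frac1\tau\int(fG+gF).$$

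Moreover, $\tau\frac{d}{dt}(FG)=fG+gF-2FG$, so

$$\int(fG+gF)=2\int FG+\tau(FG)(T).$$

Substituting these identities, and using $\beta+1/\tau=\omega$ and $2\omega-\beta=\omega+1/\tau$, yields (13). ∎

***Proof of Lemma 2:*** By partial fractions,

$$\frac{\prod_k(\zeta+\omega^{(k)})}{\prod_k(\zeta+\lambda_k)}=1+\sum_k\frac{\beta_k}{\zeta+\lambda_k},\qquad \beta_k=\frac{\prod_l(\omega^{(l)}-\lambda_k)}{\prod_{l\ne k}(\lambda_l-\lambda_k)}.$$

In both products defining $\beta_k$, the factors with $l<k$ are nonpositive and the others are nonnegative. Hence $\beta_k\ge0$.

Since $\dot\xi_k=\lambda_k(y-\xi_k)$, the residual in $E$ equals $\dot y+\sum_k\beta_k(y-\xi_k)$, up to a positive factor and an additive constant.

Let $f=(y'-y)_+$ and $g=(y-y')_+$. Let $F_k,G_k\ge0$ be the corresponding perturbations of $\xi_k$, with $G_k(0)=0$, and put $B=\sum_k\beta_k$. As in (12) and the preceding proof, $E(y\wedge y')+E(y\vee y')-E(y)-E(y')$ is a positive multiple of

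$$-\sum_k\beta_k\int(\dot fG_k+\dot gF_k)-B\sum_k\beta_k\int(fG_k+gF_k)+\sum_{k,l}\beta_k\beta_l\int F_kG_l.$$

The first term is nonpositive, because

$$\int(\dot fG_k+\dot gF_k)=(fG_k+gF_k)(T)+\lambda_k\int(fG_k+gF_k)\ge0.$$

Next,

$$\frac d{dt}(F_kG_l)=\lambda_kfG_l+\lambda_lgF_k-(\lambda_k+\lambda_l)F_kG_l.$$

Integrating gives $\int F_kG_l\le\int(fG_l+gF_k)$. The second and third terms therefore have a nonpositive sum. ∎

***Proof of Lemma 3:*** Constants in this proof depend only on the fixed parameters. Take $c_*$ small enough that $4a/\gamma\le\ell$, $2a/\tau\le\gamma$ and, in Case 2, $\kappa\le R/2$.

*Step 1) Facts common to both cases.* Let $\chi_i$ be the position perturbation caused by $\eta_i^z$. Then $0\le\eta_i^z,\chi_i\le2a$, and the corresponding acceleration satisfies

$$\tau u_i=\dot\eta_i^z+\frac{\chi_i-\eta_i^z}{\tau}. \tag{20}$$

Away from the rising edge of a pulse $\rho_l$, we have $|\dot\eta_i^z|\le\gamma$ and $|\tau u_i|\le2\gamma$. So (2) and (4) hold there. If $z_{ij}$ is independent of $i$, then (17) gives (18). Constraints (6) and (7) hold by construction.

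Now consider an $\epsilon$-solution. Constraints (6) and (7) give $|\eta_i-\eta_i^z|\le\epsilon$. At the apex of $\sigma_j$, every $\phi_{ij}$ equals $2a$, so (18) gives

$$2az_{i+1,j}\le2az_{ij}+a+3\epsilon.$$

For $\epsilon<a/3$, this implies $z_{i+1,j}\le z_{ij}$. Consequently,

$$z_{ij}=1\quad\text{for all }i\text{ and all }j\in S. \tag{21}$$

By convexity,

$$\tfrac12Q(\eta_i,\eta_i)\ge\tfrac12Q(\eta_i^z,\eta_i^z)+Q(\eta_i^z,\eta_i-\eta_i^z).$$

The function $w_{\eta_i^z}$ is bounded and has total variation $O(m)$. Integration by parts therefore bounds the magnitude of the last term by $O(m\epsilon)$. The risk terms change by $O(\epsilon\sum_{i,j}|r_{ij}|)$. This proves the first inequality in (b) for sufficiently small $\epsilon$.

*Step 2) Case 1.* Let $f\ge0$ be supported in $[0,T/2]$. Its position perturbation satisfies $F\le\|f\|_1/\tau$ everywhere and $F\ge e^{-T/\tau}\|f\|_1/\tau$ on $[T/2,T]$. Since $\beta<0$, Lemma 1 gives rational constants $c_1,c_2>0$ such that, for $j\ne j'$,

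$$c_1\|\phi_{ij}\|_1\|\phi_{ij'}\|_1\le Q(\phi_{ij},\phi_{ij'})\le c_2\|\phi_{ij}\|_1\|\phi_{ij'}\|_1.$$

Set $\mu=c_1(a\ell/2)^2$. All terms of $\Gamma(z)$ are nonnegative. By (21), each edge inside $S$ contributes a term of at least $\mu$ through its own CAV. This proves the second inequality in (b).

In the situation of (a), every nonzero term of $\Gamma(z)$ involves at least one pulse equal to $\sigma_j$, whose integral is $4a^2/\gamma$. The other pulse has integral at most $2a\ell$. Hence

$$\Gamma(z)\le\frac{8c_2Nm^2a^3\ell}{\gamma}\le\frac{\mu}{10}$$

for sufficiently small $c_*$. Feasibility was shown in Step 1.

*Step 3) Case 2.* All $w_{\phi_{ij}}$ are uniformly bounded, so $|\Gamma(z)|\le c_3Nm^2$ for a rational constant $c_3>0$. Set $\mu=10c_3Nm^2$. It remains to prove feasibility in (a), and that $e(S)=0$ in (b). Let CAV $i$ represent the edge $\{k,l\}$ with $k<l$.

In (a), the rising edge of $\rho_l$ is used only if $l\in S$, in which case $k\notin S$. Every pulse used by CAV $i$ then has height $2a$ and support of length $4a/\gamma$. For small $c_*$,

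$$\frac{\chi_i}{\tau}\le\frac{8ma^2}{\gamma\tau^2}\le\kappa.$$

On that rising edge, (20) gives $0\le\tau u_i\le R$, and $\dot y_i=v_{\max}-\kappa$ lies within the speed limits. This proves feasibility.

In (b), suppose $k,l\in S$. By (21), $z_{ik}=z_{il}=1$. Let $T_0=\kappa\tau/(2R)$. The choice of $c_0$ ensures $\kappa\tau/2\le a$, and we have $R-\kappa\ge\gamma$. Hence, on $[t_l,t_l+T_0]$,

$$\dot\eta_i^z=R-\kappa,\qquad \eta_i^z\le\frac{\kappa\tau}{2},\qquad \chi_i\ge\frac{e^{-T/\tau}a\ell}{2\tau}\ge2\kappa\tau.$$

The last bound comes from the earlier pulse $\pi_k$. By (20), $\tau u_i\ge R+\kappa/2$ along $\eta_i^z$ on this interval.

Along the actual trajectory $\eta_i$, the mean of $\tau u_i$ over the interval differs from that along $\eta_i^z$ by at most $2\epsilon/T_0+2\epsilon/\tau$. This contradicts $\tau u_i\le R+\tau\epsilon$ as soon as

$$\epsilon\Big(\tau+\frac2{T_0}+\frac2\tau\Big)<\frac\kappa2.$$

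Thus $e(S)=0$.

*Step 4) Size of the instance.* The numbers $a,\ell,\kappa,T_0,\mu$ and their reciprocals are polynomially bounded in $N+m$. So are the $r_{ij}$, since $\int\phi_{ij}^2\ge\int\sigma_j^2=16a^3/(3\gamma)$. All the conditions on $\epsilon$ can therefore be met with $1/\epsilon$ polynomial.

The pulses are piecewise linear with rational breakpoints. Their efforts are integrals of polynomials and exponentials, and can be computed to the required accuracy in polynomial time. Assumption 1 thus holds with $\Lambda$ polynomial in $N+m$. ∎
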